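# Secure State Estimation Under Sensor Attacks: The Power and Limits of Convex Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Satisfiability-Modulo-Theory (SMT) estimator recovers the state of a linear system by alternating between a SAT solver, which guesses the attacked sensors, and a convex solver, which certifies that a guess is wrong. We ask whether better certificates can make the number of iterations polynomial, and prove unconditionally that they cannot. For every $\gamma>0$ there are systems with $p$ sensors, satisfying the usual sparse observability condition, that require $2^{\Omega(p^{1-\gamma})}$ certificates. This holds even if the solver may introduce arbitrary convex constraints on the state, of any description complexity, and all Boolean and convex computations are free. We also identify the quantity responsible. With $\kappa=1/(1-\Delta_s)$, where $\Delta_s$ is a constant introduced by Shoukry et al. to analyze noise, a polynomial multiple of $\kappa$ certificates always suffices, while the hard systems need $\kappa^{\Omega(1)}$. The main tool is a switching lemma for convex sets.

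## I. Introduction

A controller that acts on falsified measurements can damage the plant it is meant to regulate. *Secure state estimation* asks for the state of a linear system when up to $\bar s$ of its $p$ sensors report arbitrary values. The state is uniquely determined exactly when the system stays observable after any $2\bar s$ sensors are removed [2], [3]. The difficulty lies in computing it.

Three kinds of methods have been developed. Exhaustive methods examine all candidate sets of attacked sensors [4]. Convex relaxations are fast, but are correct only under stronger hypotheses [2]. The third kind, due to Shoukry, Nuzzo, Puggelli, Sangiovanni-Vincentelli, Seshia and Tabuada [1], combines search with convex optimization in a lazy SMT loop. It builds on the CalCS solver [5] and later grew into Satisfiability Modulo Convex programming [6].

The speed of this loop depends on its certificates. Those of [1] perform well in experiments, but the iteration bound proved there, $\binom{p}{p-2\bar s+1}$, is exponential when $\bar s$ is a small fixed fraction of $p$. These certificates only name sets of inconsistent sensors. A convex solver could say much more: it could derive cuts, form convex hulls, and branch on constraints of its own making. The question is whether any such design can guarantee few iterations.

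Existing hardness results do not answer it. Mao et al. [7] show that finding a minimal attack support is NP-hard, but this says nothing about a loop that calls a SAT solver at every step. Hadarean et al. [8] prove exponential lower bounds on the number of theory conflicts, but only for solvers confined to the constraints of the input formula. New constraints can shorten proofs exponentially [9], [10].

The closest lower bounds that allow new constraints concern integer programming. They cover branch-and-bound with general linear disjunctions [11], [12], dag-like resolution over cutting planes without the Boolean box axioms [13], and dag-like Lovász–Schrijver proofs [14]. They restrict the form of the constraints and charge for combinatorial reasoning. We know of no earlier superpolynomial bound that allows arbitrary convex sets.

Let $\tau$ be the length of the measurement window, and let $\kappa=1/(1-\Delta_s)$ with $\Delta_s$ as in [1, Sec. IV]. Our results are the following.

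- For every $2\bar s$-sparse observable system, $(p\tau)^{O(1)}\kappa$ certificates and $\bar s$ calls to the SAT solver suffice (Theorem III.2).
- For every $\gamma>0$, there are $3\bar s$-sparse observable systems that require $2^{\Omega(p^{1-\gamma})}$ certificates, whichever convex subsets of the state space the solver uses (Theorem IV.6). This is the main result. Exhaustive search uses at most $2^p$.
- On the same systems the lower bound is $\kappa^{\Omega(1)}$, so a polynomial dependence on $\kappa$ is unavoidable.

Section II defines certificates and the cost measure. Section III gives the upper bound and Section IV the lower bound. Section V lists open questions. The Appendix proves the facts about polynomials that we need.

## II. The Secure State Estimation Problem

### A. Notation

We write $[p]=\{1,\dots,p\}$. For $T\subseteq[p]$, the complement is $\overline T$, and $y_T$ denotes the entries or blocks of $y$ indexed by $T$. The set $[-1,1]^T$ consists of the vectors supported on $T$ with entries in $[-1,1]$.

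### B. System and Attack Model

Consider
$$x^{(t+1)}=Ax^{(t)},\qquad y^{(t)}=Cx^{(t)}+a^{(t)},$$
with $x^{(t)}\in\mathbb R^n$ and $y^{(t)}\in\mathbb R^p$. Known inputs have been subtracted. As in the iteration bounds of [1], there is no noise. Over a window of length $\tau$, sensor $i$ reports
$$Y_i=\mathcal O_ix^*+E_i,$$
where $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{\tau-1}$. Put $b_i^*=1$ if $E_i\ne0$, and $b_i^*=0$ otherwise. At most $\bar s$ sensors are attacked.

The system is *$m$-sparse observable* if $\mathcal O_{\overline J}$ is injective whenever $|J|\le m$. We always assume this for $m=2\bar s$. The constant $\Delta_s$ of [1] is then described by
$$\kappa:=\frac1{1-\Delta_s}=\max_{\substack{\Gamma\subset\mathcal I,\ |\Gamma|\le\bar s\\|\mathcal I|\ge p-\bar s}}\ \max_{x\ne0}\frac{\|\mathcal O_{\mathcal I}x\|_2^2}{\|\mathcal O_{\mathcal I\setminus\Gamma}x\|_2^2}.$$
Split a set $J$ with $|J|\le2\bar s$ into parts $J_1,J_2$ of size at most $\bar s$. Taking $(\mathcal I,\Gamma)=(\overline{J_1},J_2)$ and $(\overline{J_2},J_1)$ and adding gives
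$$\|\mathcal Ox\|_2^2\le2\kappa\,\|\mathcal O_{\overline J}x\|_2^2.\tag{II.1}$$

Let $\mathbb H_i=\{x:\mathcal O_ix=Y_i\}$. For a budget $s\le\bar s$, the formula to be solved is
$$\phi_s:\qquad\bigwedge_{i=1}^p\big(\lnot b_i\Rightarrow x\in\mathbb H_i\big)\ \land\ \sum_{i=1}^pb_i\le s.$$

### C. Problem Statement

**Definition II.1 (Convex Certificate).** An *atom* is any convex set $K\subseteq\mathbb R^n$. A *literal* is an atom $K$ or its negation $\lnot K$, which stands for the complement of $K$. A *certificate* is a finite collection of literals with empty intersection. Its *order* is the number of its literals that stand for non-convex sets.

Order $0$ covers every infeasible convex program. This includes the trivial and conflicting certificates of [1]. It also includes all conflicts among linear inequalities, since the complement of a halfspace is convex. Order $1$ covers every valid deduction $K_1\cap\dots\cap K_m\subseteq K'$, and hence every cut or relaxation of a convex program. Order $2$ covers every case split $K\subseteq K'\cup K''$.

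**Definition II.2 (Decisive Set).** An *assignment* for $\phi_s$ consists of a vector $b\in\{0,1\}^p$ with $\sum_i b_i\le s$ and a truth value for each atom, such that $\mathbb H_i$ is true whenever $b_i=0$. It *survives* a set $\mathcal C$ of certificates if no member of $\mathcal C$ has all its literals true. The set $\mathcal C$ is *decisive* if every surviving assignment satisfies $\bigcap_{i:b_i=0}\mathbb H_i\ne\emptyset$.

**Problem II.3.** Determine the smallest size of a decisive set.

This size bounds from below the iterations of a lazy loop that learns one certificate at a time, in two senses.

1. If $\phi_s$ is satisfiable, the SAT solver can keep returning wrong guesses until the learned certificates are decisive. This is the worst case considered in [1].
2. If $\phi_s$ is unsatisfiable, no SAT solver, however well guided, can report this before the certificates are decisive. This case arises in the search for a minimal attack support in [1], which must refute $\phi_{s-1}$ when exactly $s$ sensors are attacked.

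## III. A Detector with Few Certificates

### A. Overall Architecture

The detector keeps a set $F$ of sensors known to be attacked. It gives the SAT solver a coarse description of the remaining residuals, measured relative to the largest one, which we call the pivot. The description is a variant of the order encoding of arithmetic [15]. Because it uses ratios, its size does not depend on the magnitude of the attack.

**Algorithm 1**

1. Set $F:=\emptyset$ and $\mathcal C:=\emptyset$.
2. While $\bigcap_{i\notin F}\mathbb H_i=\emptyset$:
   - add the set $\mathcal C(F)$ defined below to $\mathcal C$;
   - ask the SAT solver for an assignment for $\phi_{\bar s}$ that survives $\mathcal C$;
   - find a pivot of this assignment and add its sensor to $F$.
3. Return $F$ and the point of $\bigcap_{i\notin F}\mathbb H_i$.

### B. Generating Certificates

Let $q=p\tau$ and $D=\lceil20q^{3/2}\sqrt\kappa\rceil$. Any known upper bound may be used in place of $\kappa$. Let $e_1(x),\dots,e_{q'}(x)$ be the rows of the residual $e(x)=Y_{\overline F}-\mathcal O_{\overline F}x$, and let $V$ list the $2q'$ functions $\pm e_l$.

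Let $\Pi$ be the orthogonal projector whose kernel is spanned by $Y_{\overline F}$ and the columns of $\mathcal O_{\overline F}$. Its entries lie in $[-1,1]$, and $\Pi e(x)=0$ for all $x$.

The *basic* atoms are the $\mathbb H_i$ and the sets $\{v'\le v\}$ and $\{v\le0\}$ for $v,v'\in V$. The *grid* atoms are
$$\mathsf R(v,l,m)=\{De_l\le mv\},\qquad\mathsf S(v,u,l,a)=\Big\{D\sum_{j\le l}u_je_j\le av\Big\}.$$
Here $u$ is a row of $\Pi$ or of $-\Pi$, the value $l=0$ is allowed in $\mathsf S$, and $m,a$ are integers with $-D-1\le m\le D$ and $|a|\le q(D+1)$. The set $\mathcal C(F)$ consists of:

- **(C1)** the certificate formed by all the atoms $\{v\le0\}$, which is valid by the loop condition;
- **(C2)** all certificates with at most three basic literals, at most one grid literal, and no negated $\mathbb H_i$;
- **(C3)** the certificates expressing
$$\{v>0\}\land\mathsf S(v,u,l-1,a)\land\mathsf R(v,l,m)\land\lnot\mathsf R(v,l,m-1)\ \Rightarrow\ \mathsf S(v,u,l,a+\lceil u_lm\rceil+1),$$
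whenever the indices are in range.

The implications (C3) are valid because $|u_l|\le1$. All these certificates have order $0$, and there are $q^{O(1)}D^2=q^{O(1)}\kappa$ of them. A *pivot* of an assignment is a $v\in V$ such that $\{v'\le v\}$ is true for all $v'\in V$.

### C. Soundness, Completeness and Number of Certificates

**Lemma III.1.** *Suppose that $F\subseteq\operatorname{supp}(b^*)$ and $\bigcap_{i\notin F}\mathbb H_i=\emptyset$. Every assignment that survives $\mathcal C(F)$ has a pivot. The sensor $i$ to which this pivot belongs is attacked, and $b_i=1$ in every assignment that survives $\mathcal C(F)$.*

*Proof.* By (C2), the true atoms $\{v'\le v\}$ form a total and transitive relation. So there is a pivot $v=\pm e_j$. By (C1) and (C2), the literal $\{v>0\}$ is true.

For each $l$, (C2) forces $\mathsf R(v,l,D)$ to be true and $\mathsf R(v,l,-D-1)$ to be false. Hence there is an integer $m_l\in[-D,D]$ with $\mathsf R(v,l,m_l)$ true and $\mathsf R(v,l,m_l-1)$ false. Again by (C2), we may take $m_l=0$ on the rows of sensors with $b_i=0$, row $j$ is not such a row, and we may take $|m_j|=D$.

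The atom $\mathsf S(v,u,0,0)$ is true by (C2). Applying (C3) repeatedly shows that $\mathsf S(v,u,q',a)$ is true for $a=\sum_l(\lceil u_lm_l\rceil+1)$. This atom is $\{0\le av\}$, so (C2) gives $a\ge0$. Thus $\langle u,m\rangle\ge-2q$ for each row $u$ of $\pm\Pi$, and $\|\Pi m\|_2\le2q^{3/2}$. We can therefore write
$$m=\mathcal O_{\overline F}x'+\alpha E_{\overline F}+\zeta,\qquad\alpha\in\mathbb R,\quad\|\zeta\|_2\le2q^{3/2}.$$

Outside $J=\operatorname{supp}(b)\cup\operatorname{supp}(b^*)$, both $m$ and $E$ vanish. So $\|\mathcal O_{\overline J}x'\|_2\le\|\zeta\|_2$, and (II.1) yields
$$\|m-\alpha E_{\overline F}\|_\infty\le(1+\sqrt{2\kappa})\,2q^{3/2}<D/4.$$
Since $|m_j|=\|m\|_\infty=D$, the $j$th entry of $E_{\overline F}$ exceeds $\frac35\|E_{\overline F}\|_\infty$ in absolute value. Its sensor is therefore attacked.

Any other surviving assignment gives a pair $m',\alpha'$ obeying the same estimate. Then $\|\alpha'E_{\overline F}\|_\infty>3D/4$, so $|m'_j|>9D/20-D/4>0$. That assignment must also mark the sensor of row $j$ as attacked. ∎

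**Theorem III.2.** *For every $2\bar s$-sparse observable system and every attack on at most $\bar s$ sensors, Algorithm 1 returns $x^*$ and $\operatorname{supp}(b^*)$ after at most $\bar s$ calls to the SAT solver. It generates at most $(p\tau)^{O(1)}\kappa$ certificates, all of order $0$, and they are decisive for every budget $s\le\bar s$.*

*Proof.* By Lemma III.1, each pass adds a new attacked sensor to $F$. When the loop ends, sparse observability forces the common point to be $x^*$, so $F=\operatorname{supp}(b^*)$. By the same lemma, every surviving assignment has $b_i=1$ on $F$. Hence $x^*\in\bigcap_{i:b_i=0}\mathbb H_i$. ∎

The theorem counts certificates and SAT calls, as [1] does. It does not bound the time spent inside the SAT solver.

## IV. A Lower Bound for Arbitrary Convex Certificates

We construct two nearby subspaces of $\mathbb R^p$. The first, $\mathcal Y_0$, contains many sparse vectors. The second, $\mathcal Y$, contains no nonzero sparse vector and is the output space of the system. On any small set of sensors, a sparse vector of $\mathcal Y_0$ can be matched exactly by a nearby output. We use a random such vector to assign truth values to all convex sets at once, and show that any one certificate is exponentially unlikely to be violated.

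### A. The Hard Systems

Fix $k\ge3$, and let $L$ be a sufficiently large multiple of $4$. Identify the sensors with the grid $[L]^k$, and put
$$p=L^k,\quad r=\frac L2,\quad g=r^k,\quad\bar s=\Big\lfloor\frac g6\Big\rfloor,\quad M=\Big\lfloor\frac{\bar s}{2L}\Big\rfloor,\quad\varepsilon=8^{-M},\quad\Lambda=L^r.$$
Then $M=\Theta(p^{1-1/k})$. Since $k\ge3$, every fixed power of $p\Lambda$ is $2^{o(M)}$.

Let $\mathcal T\subseteq\mathbb R^p$ consist of the evaluations of polynomials of degree less than $r$ in each variable. Let $Q\in\mathbb Q^{g\times p}$ have as its rows the Lagrange basis of $\mathcal T$ for the subgrid $[r]^k$. Thus $Q^T\mu$ is the polynomial with values $\mu$ on $[r]^k$. By Fact 1 in the Appendix, the entries of $Q$ are at most $\Lambda^k$ in absolute value.

For a $g\times p$ matrix $G$ with entries in $[-1/g,1/g]$, set
$$H=Q+\varepsilon G,\qquad\mathcal Y_0=\ker Q=\mathcal T^\perp,\qquad\mathcal Y=\ker H.$$
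Note that $\|Gy\|_1\le\|y\|_1$ and $\|G^T\mu\|_\infty\le\|\mu\|_\infty$. The system has $A=I$ and $\tau=1$, and the columns of $C$ form a basis of $\mathcal Y$. We identify a state $x$ with $Cx$, so atoms become convex subsets of $\mathcal Y$.

**Lemma IV.1.** *The matrix $G$ can be chosen so that $C$ is rational with bit length polynomial in $p$, the system is $3\bar s$-sparse observable, and $\kappa\le2^{7M}$.*

*Proof.* We use the column-distance argument of smoothed analysis [16]. Take the entries of $G$ to be independent centered Gaussians with standard deviation $1/(2pg)$. With probability tending to one, all are at most $1/(2g)$ in absolute value.

Let $|J|\le g/2$ and $i\in J$. Condition on the columns of $H$ indexed by $J\setminus\{i\}$. The orthogonal complement of their span has dimension at least $g/2$. So column $i$ lies within distance $\vartheta\varepsilon/(2pg)$ of that span with probability at most $\vartheta^{g/2}$. For $\vartheta=2^{-2^{k+2}}$ this probability is $4^{-p}$, and there are at most $p2^p$ pairs $(J,i)$.

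Hence some $G$ satisfies $\|Hy\|_2\ge\vartheta\varepsilon\|y\|_2/(2p^{5/2})$ for all $y$ with at most $g/2$ nonzero entries. Round its entries to multiples of $p^{-4}$. This changes $H$ by at most $\varepsilon p^{-3}$ in operator norm, so for large $L$ we still have $\|Hy\|_2\ge\varepsilon p^{-3}\|y\|_2$ for these $y$.

Since $\|H\|_2\le2p\Lambda^k$, every $y\in\mathcal Y$ satisfies
$$\|y_J\|_2\le2p^4\Lambda^k\varepsilon^{-1}\|y_{\overline J}\|_2\qquad\text{whenever }|J|\le g/2.$$
This gives $3\bar s$-sparse observability and $\kappa\le1+(2p^4\Lambda^k/\varepsilon)^2\le2^{7M}$. Gaussian elimination on $H$ gives $C$. ∎

Fix this $G$. The next lemma lets us pass between the two subspaces without changing prescribed coordinates.

**Lemma IV.2.** *Let $H'\in\{H,Q\}$, $z\in\mathbb R^p$ and $|T|<g$. There is $y\in\ker H'$ with $y_T=z_T$ and $\|y-z\|_1\le2\Lambda^k\|H'z\|_1$.*

*Proof.* By Proposition A.1, every $\mu\in\mathbb R^g$ satisfies
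$$\|\mu\|_\infty\le\Lambda^k\|(Q^T\mu)_{\overline T}\|_\infty\le\Lambda^k\|(H'^T\mu)_{\overline T}\|_\infty+\varepsilon\Lambda^k\|\mu\|_\infty.$$
Thus $\|\mu\|_\infty\le2\Lambda^k\|(H'^T\mu)_{\overline T}\|_\infty$. By duality, every $\sigma\in\mathbb R^g$ equals $H'c$ for some $c$ supported on $\overline T$ with $\|c\|_1\le2\Lambda^k\|\sigma\|_1$. Take $\sigma=H'z$ and $y=z-c$. ∎

A *line* is an axis-parallel line of the grid. For a line $\ell$ and $c\in[r]$, let $d_{\ell,c}\in\mathbb R^p$ be the vector that takes the $r$th finite difference at positions $c,\dots,c+r$ of $\ell$. Extend $c\mapsto d_{\ell,c}$ to all $c\in[L]$ as a polynomial of degree less than $r$.

Each $d_{\ell,c}$ lies in $\mathcal Y_0$, is supported on $\ell$, and has $\ell_1$-norm at most $2^r\Lambda\le\Lambda^2$. List these vectors as $d_1,\dots,d_N$, where $N=kp$.

Let $\nu\ge1$ be a bound on the order of the certificates, and put
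$$w=\frac g{3\nu},\qquad\beta=\frac1{2k\nu\,8^kk!},\qquad\Lambda_*=5^k\Lambda^{k^2+2}.$$

**Lemma IV.3.** *For every $R\subseteq[N]$ with $|R|\le\beta N$, there is a set $T$ of at most $w$ sensors with the following property. Every $y\in\mathcal Y_0$ with $y_T=0$ can be written as $\sum_{j\notin R}c_jd_j$ with $\|c\|_1\le\Lambda_*\|y\|_1$.*

*Proof.* Call a line bad if more than $r$ of its $L$ vectors are indexed by $R$. There are at most $\beta N/r=L^{k-1}/(\nu8^kk!)$ bad lines. Let $T$ be the set given by Proposition A.2.

Take any $a\in\mathbb R^p$, and let $\eta=\max_{j\notin R}|\langle a,d_j\rangle|$. On a line $\ell$ that is not bad, the polynomial $c\mapsto\langle a,d_{\ell,c}\rangle$ is bounded by $\eta$ at $r$ points. By Fact 1, all $r$th differences of $a$ along $\ell$ are at most $\Lambda\eta$ in absolute value. Subtract from $a$ its interpolant at the first $r$ points of $\ell$, and sum the differences $r$ times. This shows that, on $\ell$, the vector $a$ is within $L^r\Lambda\eta=\Lambda^2\eta$ of a polynomial of degree less than $r$.

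Proposition A.2 now gives $f\in\mathcal T$ with $\|(a-f)_{\overline T}\|_\infty\le\Lambda_*\eta$. Therefore
$$\langle a,y\rangle=\langle a-f,y\rangle\le\Lambda_*\|y\|_1\max_{j\notin R}|\langle a,d_j\rangle|.$$
Since $a$ was arbitrary, $y$ lies in $\Lambda_*\|y\|_1\cdot\operatorname{conv}\{\pm d_j:j\notin R\}$. ∎

### B. A Switching Lemma for Convex Sets

A Gaussian vector is unlikely to lie near the boundary of a convex set. A sparse vector is different, because its zero entries can place it exactly on a face. We show that, for a suitable distribution, few coordinates are responsible whenever this happens. The statement and its decision-tree proof are modeled on Håstad's switching lemma [17].

For $(j,t)\in[N]\times[M]$, let $X_{j,t}$ be independent random variables. With probability $1-1/(100N)$, set $X_{j,t}=0$. Otherwise call $(j,t)$ a *hit* and set
$$X_{j,t}=\pm2^{-t+\alpha2^{-M}},$$
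with a uniform sign and an independent uniform $\alpha\in\{0,\dots,2^M-1\}$. A hit satisfies $2^{-t}\le|X_{j,t}|<2^{1-t}$. Define $\xi\in\mathbb R^N$ by $\xi_j=\sum_tX_{j,t}$. The probability space is finite, so no measurability issue arises.

**Lemma IV.4.** *Let $\theta=4^{-M}/(4N)$, and let $\mathcal K\subseteq\mathbb R^N$ be any convex set. With probability at least $1-3e^{-\beta M/800}$, either $\xi\notin\mathcal K$ or*
$$\xi+\theta[-1,1]^{\overline R}\subseteq\mathcal K\quad\text{for some }R\subseteq[N]\text{ with }|R|\le\beta N.$$

*Proof.* We reveal the variables in rounds. At the start of a round, let $\zeta_j$ be the sum of the revealed $X_{j,t}$. Let $R$ be the set of those $j$ whose $M$ variables have all been revealed. Put $\theta_0=2^{-M}/(2N)$.

If $\zeta+\theta_0[-1,1]^{\overline R}\subseteq\mathcal K$, stop with *success*. If this fails and $R=[N]$, then $\xi\notin\mathcal K$, and we stop with *rejection*.

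In the remaining case, some point of this box lies outside the convex slice $\{\xi'\in\mathcal K:\xi'_R=\zeta_R\}$. Separating it from the slice gives a vector $u$, supported on $\overline R$, with $\|u\|_\infty=1$ and
$$\langle u,\xi'-\zeta\rangle\le N\theta_0=2^{-M-1}\quad\text{for all }\xi'\text{ in the slice.}\tag{IV.1}$$
Give each unrevealed variable $X_{j,t}$ the *weight* $|u_j|2^{-t}$. Reveal these variables one at a time, in order of non-increasing weight, under the following rules.

1. If all variables of weight at least $2^{-M}$ are revealed without a hit, end the round. There is at least one such variable.
2. Otherwise, let $\omega\ge2^{-M}$ be the weight of the first hit. If that hit has $u_jX_{j,t}<0$, end the round.
3. Otherwise continue. End the round if, for some $i\ge1$, the $i$th further hit has weight greater than $2^{-i-3}\omega$. If all variables are revealed without this happening, stop with rejection.

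Every round reveals a variable, so the process stops. A rejection under rule 3 implies
$$\langle u,\xi-\zeta\rangle\ge\omega-\sum_{i\ge1}2^{-i-2}\omega=\tfrac34\omega>2^{-M-1},$$
so $\xi\notin\mathcal K$ by (IV.1). It remains to analyze success.

*A successful run sees few hits.* Condition on everything revealed up to and including the first hit of a round. At most $N(i+3)$ variables have weight in $(2^{-i-3}\omega,\omega]$. So rule 3 ends the round at the $i$th further hit with probability at most
$$\frac{((i+3)/100)^i}{i!}\le\Big(\frac{4e}{100}\Big)^i.$$
Let $W$ be $(3/2)^{\text{number of hits revealed}}$, and set $W=0$ after rejection. A round without hits leaves $W$ unchanged. Given that a round has a hit, the sign of its first hit is uniform, so the round multiplies $W$ in expectation by at most
$$\frac12\cdot\frac32+\frac12\cdot\frac32\sum_{i\ge1}\Big(\frac{6e}{100}\Big)^i<1.$$
Thus $W$, observed between rounds, is a supermartingale. With $h=\beta M/200$, the probability of success with at least $h$ revealed hits is at most $(2/3)^h$.

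*A successful run has a small set $R$.* If $|R|>\beta N$, more than $\beta NM$ variables have been revealed. Each is a hit with probability $1/(100N)$, independently of the past. By the Chernoff bound, the probability of revealing that many variables and seeing fewer than $h$ hits is at most $e^{-h/4}$. So success with $|R|>\beta N$ has probability at most $2e^{-h/4}$.

*The box can be moved from $\zeta$ to $\xi$.* Condition on a successful run. The unrevealed variables retain their original law, and they sum to $\xi-\zeta$. Multiplying all of them by $\lambda=2^{2^{-M}}$ increases each $\alpha$ by one. This changes their joint law by at most
$$NM\cdot\frac{2^{-M}}{100N}\le e^{-h/4}$$
in total variation.

Since $\zeta\in\mathcal K$, convexity gives
$$\{\zeta+\lambda(\xi-\zeta)\in\mathcal K\}\subseteq\{\xi\in\mathcal K\}.$$
The difference of these two events therefore has probability at most $e^{-h/4}$. On the smaller event, combine the point $\zeta+\lambda(\xi-\zeta)$ with the box around $\zeta$, using weights $1/\lambda$ and $1-1/\lambda$. This gives
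$$\xi+(1-1/\lambda)\theta_0[-1,1]^{\overline R}\subseteq\mathcal K.$$
Finally, $1-1/\lambda\ge2^{-M-1}$, so the radius is at least $\theta$. The total failure probability is at most $3e^{-h/4}$. ∎

### C. Assigning Truth Values to Convex Sets

Put $\rho=6\varepsilon N\Lambda^{k+2}$. Because $\varepsilon=8^{-M}$, for large $L$ we have
$$9\rho\Lambda_*\le\theta\qquad\text{and}\qquad2\varepsilon\Lambda^k\le\tfrac12.\tag{IV.2}$$
For $z\in\mathbb R^p$ and a set $T$ of sensors, define
$$\mathcal N(z,T)=\{y\in\mathcal Y:\ y_T=z_T,\ \|y-z\|_1\le\rho\}.$$
A set $K\subseteq\mathcal Y$ is *accepted at $z$* if it meets $\mathcal N(z,T)$ for every $T$ with $|T|\le w$.

If $K$ is convex, then so is the set of points at which it is accepted. Indeed, for each $T$, a convex combination of witnesses for $z$ and $z'$ is a witness for the same combination of $z$ and $z'$.

The witnesses for different sets need not coincide. The next lemma supplies a common one.

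**Lemma IV.5.** *Let $K\subseteq\mathcal Y$ be convex and $|T|\le w$. Suppose that $K$ is accepted at $z+d$ for every $d\in\mathcal Y_0$ with $d_T=0$ and $\|d\|_1\le9\rho$. Then $\mathcal N(z,T)\subseteq K$.*

*Proof.* Let $Z=\{y\in\mathcal Y:y_T=0\}$, which is nonzero because $p-g>w$. Suppose that $y^*\in\mathcal N(z,T)\setminus K$. There is a linear functional $\varphi$ on $Z$, of norm one with respect to $\|\cdot\|_1$, such that
$$\varphi(y-y^*)\le0\quad\text{for all }y\in K\cap(y^*+Z).$$
Choose $d'\in Z$ with $\varphi(d')=\|d'\|_1=6\rho$. Since $Qd'=-\varepsilon Gd'$, Lemma IV.2 and (IV.2) give $d\in\mathcal Y_0$ with $d_T=0$ and $\|d-d'\|_1\le3\rho$.

By hypothesis there is $y\in K\cap\mathcal N(z+d,T)$. The vector
$$y-y^*-d'=(y-z-d)+(z-y^*)+(d-d')$$
lies in $Z$ and has norm at most $5\rho$. Hence $\varphi(y-y^*)\ge\rho>0$, a contradiction. ∎

### D. The Main Result

**Theorem IV.6.** *For every $k\ge3$ there is $c>0$ such that the following holds for all large $L$ divisible by $4$. The system of Lemma IV.1 has $p=L^k$ sensors and $\bar s=\Theta(p)$, and is $3\bar s$-sparse observable. For every $Y$ outside the range of $C$, every budget $s$ with $\bar s/2\le s\le\bar s$, and every $\nu\ge1$, any decisive set $\mathcal C$ of certificates of order at most $\nu$ satisfies*
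$$|\mathcal C|\ \ge\ \tfrac14\,2^{\,c\,p^{1-1/k}/\nu}\qquad\text{and}\qquad|\mathcal C|\ \ge\ \tfrac14\,\kappa^{\,c/\nu}.$$

The hypothesis on $Y$ holds for every nonzero attack on at most $\bar s$ sensors. It also holds whenever $\phi_s$ is unsatisfiable.

*Proof.* Scaling $Y$ and all atoms by the same positive factor preserves decisive sets. So we may assume that $\|HY\|_1\le\varepsilon$.

By sparse observability, at most one $y\in\mathcal Y$ differs from $Y$ on at most $\bar s$ sensors. If there is one, it differs from $Y$ at some sensor $i^*$. If there is none, choose $i^*$ arbitrarily. In both cases, a decisive set must exclude every assignment with $b_{i^*}=0$.

*A random assignment.* Draw $\xi$ as in Section IV-B, and let
$$z=Y+\sum_j\xi_jd_j.$$
Let $b$ be the indicator of the union of the lines carrying those $d_j$ for which some $(j,t)$ is a hit. Declare an atom true exactly when it is accepted at $z$.

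The expected number of hits is $M/100$. So with probability at least $0.99$ there are at most $M$ hits, and then $\sum_i b_i\le ML\le s$. Only $kL$ of the vectors $d_j$ belong to lines through $i^*$, so
$$\Pr[b_{i^*}=1]\le\frac{kLM}{100N}\le0.01.$$

We always have $|\xi_j|\le2$ and $Hd_j=\varepsilon Gd_j$. Hence $\|Hz\|_1\le3\varepsilon N\Lambda^2$, and Lemma IV.2 gives
$$\mathcal N(z,T)\ne\emptyset\qquad\text{whenever }|T|<g.\tag{IV.3}$$
This has two consequences.

First, if $b_i=0$, then $z_i=Y_i$. For each $T$ with $|T|\le w$, the nonempty set $\mathcal N(z,T\cup\{i\})$ lies in $\mathbb H_i\cap\mathcal N(z,T)$. So $\mathbb H_i$ is true, as Definition II.2 requires.

Second, every true literal stands for a set accepted at $z$. For an atom this is the definition. If $\lnot K$ is true, then $K$ misses $\mathcal N(z,T_0)$ for some $|T_0|\le w$. Its complement then contains $\mathcal N(z,T\cup T_0)$ for every $|T|\le w$, and this set is nonempty because $2w<g$.

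*One certificate is rarely violated.* Fix a certificate. Let its convex literals stand for $K_1,\dots,K_m$, and let the others be $\lnot K'_1,\dots,\lnot K'_{\nu'}$, with $\nu'\le\nu$. The set
$$\mathcal K=\Big\{\xi'\in\mathbb R^N:\ K_1,\dots,K_m\text{ are all accepted at }Y+\sum_j\xi'_jd_j\Big\}$$
is convex and does not depend on $\xi$. We claim that the literals cannot all be true when the conclusion of Lemma IV.4 holds for $\mathcal K$.

Suppose that they are. Then $\xi\in\mathcal K$, so $\xi+\theta[-1,1]^{\overline R}\subseteq\mathcal K$ for some $|R|\le\beta N$. Let $T$ be the set given by Lemma IV.3. By (IV.2), each $K_i$ satisfies the hypothesis of Lemma IV.5 with this same $T$. Therefore
$$\mathcal N(z,T)\subseteq K_1\cap\dots\cap K_m.$$
Each $K'_l$ is false, so it misses $\mathcal N(z,T_l)$ for some $|T_l|\le w$. Since $(\nu+1)w<g$, (IV.3) gives a point in $\mathcal N(z,T\cup T_1\cup\dots\cup T_{\nu'})$. This point satisfies every literal of the certificate, which is impossible. The claim follows.

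*Union bound.* Each certificate is violated with probability at most $3e^{-\beta M/800}$. If $|\mathcal C|<\frac14e^{\beta M/800}$, then with probability at least $1-0.02-0.75>0$ we obtain a surviving assignment with $b_{i^*}=0$. So a decisive set has
$$|\mathcal C|\ge\tfrac14e^{\beta M/800}.$$
Both bounds now follow from $\beta=\Theta(1/\nu)$, $M=\Theta(p^{1-1/k})$ and $\kappa\le2^{7M}$. ∎

**Remark IV.7 (Noise).** Bounded noise replaces each $\mathbb H_i$ by a larger convex set, and a superset of an accepted set is accepted. The lower bound therefore also holds for refuting the noisy formula whenever that formula is unsatisfiable.

**Remark IV.8 (Scope).** The agreeable certificate of [1] is justified by sparse observability and is not of the form in Definition II.1. It is issued only when $p-2\bar s$ sensors agree. Here $p-2\bar s>n=p-g$, so for almost every $Y$ it is never issued, $\phi_s$ is unsatisfiable, and the theorem applies.

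It matters that atoms constrain the state, as they do in [1]. Suppose that arbitrary convex sets in the joint variables $(x,b)$ were available at no cost. Sequential convexification [18] would then solve a bounded mixed-integer formulation in $p$ steps. Theorem IV.6 shows that no comparably short procedure exists in the state space.

## V. Conclusions

The worst-case number of certificates in SMT-based secure state estimation is governed by $1/(1-\Delta_s)$. When this quantity is polynomial, polynomially many linear certificates suffice. Sparse observability alone does not bound it, and under that hypothesis no choice of convex certificates on the state can reduce the worst-case count from $2^p$ to $2^{p^{1-\gamma}}$ for any fixed $\gamma>0$.

Our bounds leave a gap between the exponents $c$ and $1$ of $\kappa$. It also remains open whether the lower bound can be raised to $2^{\Omega(p)}$.

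## Appendix

The two propositions below are real-valued versions of the distance and the local testability of tensor product codes. The gluing argument follows the approach of [19], [20]. We give proofs because we need bounds on the numerical error.

**Fact 1.** For any $r$ nodes in $[L]$, the absolute values of the Lagrange coefficients at a point of $[L]$ sum to at most $rL^{r-1}\le\Lambda$. So a polynomial of degree less than $r$ that is bounded by $\eta$ at $r$ points of $[L]$ is bounded by $\Lambda\eta$ on $[L]$.

A *flat* is a subset of the grid obtained by fixing some coordinates. Fixing one more coordinate $i$ gives a *facet in direction $i$*. A polynomial on a flat always has degree less than $r$ in each free coordinate.

Define *$h$-thick* subsets of a flat recursively. In a flat consisting of one point, only the whole flat is $h$-thick. Otherwise a subset is $h$-thick if its intersections with at least $h$ of the facets in the last free direction are $h$-thick in those facets.

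**Fact 2.** In a flat of dimension $d$:

- (a) a polynomial bounded by $\eta$ on an $r$-thick set is bounded by $\Lambda^d\eta$ on the flat;
- (b) the intersection of two $(3L/4)$-thick sets is $r$-thick;
- (c) a set that is not $r$-thick omits at least $r^d$ points.

Each follows by induction on $d$. For (a), use Fact 1. For (b), two sets of at least $3L/4$ facets share at least $r$ facets. For (c), the set fails to be thick in more than $L-r=r$ facets.

**Proposition A.1.** *If $f\in\mathcal T$ and $|T|<g$, then $\|f\|_\infty\le\Lambda^k\|f_{\overline T}\|_\infty$.*

*Proof.* The set $\overline T$ is $r$-thick by Fact 2(c), so Fact 2(a) applies. ∎

**Proposition A.2.** *Let at most $L^{k-1}/(\nu8^kk!)$ lines be marked bad, and call the other lines good. There is a set $T$ with $|T|\le g/(3\nu)$, depending only on the marking, with the following property. If on each good line $a\in\mathbb R^p$ is uniformly within $\eta$ of a polynomial, then some $f\in\mathcal T$ satisfies $\|(a-f)_{\overline T}\|_\infty\le5^k\Lambda^{k^2}\eta$.*

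*Proof.* Call a flat of dimension at least two good if, in each free direction, at least $3L/4$ of its facets are good. The *core* of a good line is the line itself. The core of a larger good flat is the union of the cores of its good facets.

*The set $T$.* Let $\delta_d$ be the largest fraction of bad flats among those with a given set of $d$ free coordinates. Then $\delta_1\le1/(\nu8^kk!)$. Markov's inequality in each direction gives $\delta_d\le4d\,\delta_{d-1}$. Hence
$$\sum_{d=1}^k\delta_d\le\frac{4^kk!}3\,\delta_1\le\frac{2^{-k}}{3\nu}.$$
Put a point in $T$ if, for some $d$, the flat through it with free coordinates $1,\dots,d$ is bad. Then $|T|\le g/(3\nu)<p$. In particular the whole grid is good, and its core contains $\overline T$.

*Cores are thick in facets.* If $F$ is good and $F'$ is any facet of $F$, good or bad, then $F'\cap\operatorname{core}(F)$ is $(3L/4)$-thick in $F'$. This is clear when $F$ is a line. Otherwise, cut both $F$ and $F'$ along the last free direction of $F'$. At least $3L/4$ of the resulting facets of $F$ are good, and induction applies to each of them.

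*Gluing.* We show by induction that each good flat $F$ of dimension $d$ carries a polynomial $f_F$ with $|a-f_F|\le B_d\eta$ on its core, where $B_1=1$ and $B_d=5\Lambda^dB_{d-1}$. The case $d=1$ is the hypothesis.

Let $d\ge2$, and let $F_1,F_2$ be good facets of $F$ in different directions. By the previous paragraph and Fact 2(b), the intersection of their cores is $r$-thick in $F_1\cap F_2$. Fact 2(a) gives
$$|f_{F_1}-f_{F_2}|\le\eta':=2\Lambda^{d-2}B_{d-1}\eta\qquad\text{on }F_1\cap F_2.$$

Choose a free direction $i$ and $r$ good facets in that direction. Define $f_F$ by interpolating their polynomials along direction $i$.

Let $F_2$ be a good facet in another direction. The difference $f_F-f_{F_2}$ is bounded by $\eta'$ on $r$ parallel facets of $F_2$. By Fact 1, it is bounded by $\Lambda\eta'$ on all of $F_2$.

Now let $F_1$ be any good facet in direction $i$. The difference $f_F-f_{F_1}$ is bounded by $(\Lambda+1)\eta'$ on the intersections of $F_1$ with $r$ good facets in one other direction. It is therefore bounded by $\Lambda(\Lambda+1)\eta'$ on $F_1$.

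On the core of $F$ we conclude that
$$|a-f_F|\le B_{d-1}\eta+\Lambda(\Lambda+1)\eta'\le5\Lambda^dB_{d-1}\eta.$$
This completes the induction. Taking $F$ to be the whole grid, and using $B_k\le5^k\Lambda^{k^2}$, proves the proposition. ∎
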